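# Relaxed and localized domain adaptation bounds from one inequality: unnormalized sources and an explicit multiplier

Claude

*Autonomous unpublished manuscript*

## Abstract

Dhouib and Maghsudi (2022) bound the target risk of a scoring function by a source-guided uncertainty, a localized discrepancy and an ideal joint risk. They then use Lagrange duality to obtain $\beta$-relaxed and per-class bounds. We give a simpler proof of these results under the same assumptions. The classical triangle-inequality argument does not need the source to have mass one, and each bound follows by choosing the source measure, with no appeal to duality. For the exact duality between localization and relaxation, we write down the optimal multiplier and check it with one convex combination, with no separation theorem.

## 1 Introduction

Domain adaptation (DA) theory controls the risk on an unlabeled target distribution by means of a labeled source distribution. The standard bounds add a source risk, a divergence between feature marginals and an ideal joint risk (Ben-David et al., 2010). Exact alignment of the marginals can be harmful when class proportions change, so weaker divergences have been proposed. Wu et al. (2019) let the source carry mass $1+\beta$, whereas Zhang et al. (2020) compare the domains only through hypotheses with small source risk.

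The main result of Dhouib and Maghsudi (2022), henceforth DM, joins these two ideas. It consists of a target risk bound, in localized, relaxed and per-class forms, and of a duality formula linking the two divergences. DM spread it over several statements in their Sections 4 and 5, which we collect in Theorem 3.

Their proof proceeds in stages. They prove a localized bound for classifiers and extend it to scoring functions by a separate tightening result. They then write the localized discrepancy as a Lagrangian problem and exchange a supremum with an infimum. These stages are repeated with one constraint per class. Equality in the duality formula comes from the Lagrange duality theorem in vector spaces (Luenberger, 1997), which rests on hyperplane separation.

Our contributions are as follows:

- We obtain all the risk bounds by substitution in one inequality, which is the sum of two triangle-inequality estimates. The tightening result, the Lagrangian and the per-class repetition are not needed.
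- We prove the duality formula, including attainment, from the definition of convexity alone.
- We use the same multiplier to prove the per-class transport formula of DM, and we extend their label shift characterization to Lipschitz functions, a case they left open. The proof of Theorem 3 does not depend on these two additions.

The ingredients are classical and are credited in Section 6. The simplification lies in the intermediate results that they make unnecessary.

**Outline of the paper.** Section 2 fixes the notation and states the theorem. Section 3 treats the risk bounds, Section 4 the duality and Section 5 the two additions. Complete proofs are in the appendix, where A.1 and A.2 contain the whole proof of Theorem 3.

## 2 Setting and notations

The feature space $\mathbb X$ is a compact subset of $\mathbb R^p$, and the label space is $\mathbb Y=\{y_1,\dots,y_K\}\subset\mathbb R^K$. The source $\mathcal S$ and the target $\mathcal T$ are probability distributions on $\mathbb X\times\mathbb Y$. We write $\mathcal S=\sum_k p_k\mathcal S_k$, where $\mathcal S_k$ is the source conditioned on the label $y_k$.

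All functions are measurable, and all measures are finite and nonnegative. For a function $f$ on $\mathbb X$, the symbol $\mathcal Mf$ denotes its integral against the feature marginal $\mathcal M_{\mathbb X}$ of $\mathcal M$. Vector inequalities are coordinatewise, and $\inf\emptyset=+\infty$.

A hypothesis space $\mathbb H$ is a set of classifiers $\mathbb X\to\mathbb Y$. A scoring function is any map $g:\mathbb X\to\mathbb R^K$. The loss $l\ge0$ satisfies $l(y,y)=0$ on $\mathbb Y$, and the triangle inequality in the two forms used by DM:

$$
l(u,y)\le l(u,a)+l(a,y),\qquad l(a,b)\le l(a,y)+l(b,y)\qquad(u\in\mathbb R^K;\ a,b,y\in\mathbb Y).\tag{1}
$$

For a symmetric loss, the second form follows from the first. For a measure $\mathcal M$ of any mass, put

$$
\mathfrak L_{\mathcal M}(g)=\int l(g(x),y)\,d\mathcal M,\qquad
\mathfrak L_{\mathcal M}(g,h)=\int l(g(x),h(x))\,d\mathcal M .
$$

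**Definition 1 (Uncertainty, joint risk and discrepancy).** For $\mathbb G\subseteq\mathbb H$, the source-guided uncertainty and the ideal joint risk are

$$
\mathfrak C_{\mathbb G}(g)=\inf_{h\in\mathbb G}\big[\mathfrak L_{\mathcal T}(g,h)+\mathfrak L_{\mathcal S}(h)\big],\qquad
\lambda(\mathbb G)=\inf_{h\in\mathbb G}\big[\mathfrak L_{\mathcal T}(h)+\mathfrak L_{\mathcal S}(h)\big].
$$

Let $\mathbb F$ be a class of nonnegative integrable functions on $\mathbb X$ that contains $0$. Its integral measure discrepancy is

$$
\operatorname{IMD}_{\mathbb F}(\mathcal T,\mathcal M)=\sup_{f\in\mathbb F}\,(\mathcal Tf-\mathcal Mf).
$$

This quantity depends only on the feature marginals.

**Definition 2 (Localized spaces).** For scalars $\epsilon,r\ge0$ and a vector $\mathbf r\in\mathbb R_+^K$, let

$$
\mathbb F_\epsilon=\{f\in\mathbb F:\mathcal Sf\le\epsilon\},\quad
\mathbb H^r=\{h\in\mathbb H:\mathfrak L_{\mathcal S}(h)\le r\},\quad
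\mathbb H^{\mathbf r}=\{h\in\mathbb H:(\mathfrak L_{\mathcal S_k}(h))_k\le\mathbf r\}.
$$

**Theorem 3 (Dhouib and Maghsudi).** In points 1–4, let $g$ be any scoring function, and let $\mathbb F$ be a class of bounded nonnegative functions containing $l(h(\cdot),h'(\cdot))$ for all $h,h'\in\mathbb H$.

1. *Localized bound.* For $r_1,r_2\ge0$,
$$
\mathfrak L_{\mathcal T}(g)\le\mathfrak C_{\mathbb H^{r_1}}(g)+\operatorname{IMD}_{\mathbb F_{r_1+r_2}}(\mathcal T,\mathcal S)+\lambda(\mathbb H^{r_2}).
$$

2. *Relaxed bound.* For $r_1,r_2,\beta\ge0$,
$$
\mathfrak L_{\mathcal T}(g)\le\mathfrak C_{\mathbb H^{r_1}}(g)+\operatorname{IMD}_{\mathbb F}(\mathcal T,(1+\beta)\mathcal S)+\beta(r_1+r_2)+\lambda(\mathbb H^{r_2}).
$$

3. *Per-class bound.* For $\mathbf r_1,\mathbf r_2,\boldsymbol\beta\in\mathbb R_+^K$, with $\mathcal S_{\boldsymbol\beta}=\mathcal S+\sum_k\beta_k\mathcal S_k$,
$$
\mathfrak L_{\mathcal T}(g)\le\mathfrak C_{\mathbb H^{\mathbf r_1}}(g)+\operatorname{IMD}_{\mathbb F}(\mathcal T,\mathcal S_{\boldsymbol\beta})+\boldsymbol\beta^T(\mathbf r_1+\mathbf r_2)+\lambda(\mathbb H^{\mathbf r_2}).
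$$

4. *Optimal splitting.* For $r_1,r_2,\beta\ge0$ and $\mathbf r_i=r_i\mathbf 1$,
$$
\mathfrak L_{\mathcal T}(g)\le\mathfrak C_{\mathbb H^{\mathbf r_1}}(g)+\min_{\boldsymbol\beta\ge0,\ \mathbf 1^T\boldsymbol\beta\le\beta}\operatorname{IMD}_{\mathbb F}(\mathcal T,\mathcal S_{\boldsymbol\beta})+\beta(r_1+r_2)+\lambda(\mathbb H^{\mathbf r_2}).
$$
The minimum is attained at a point with $\mathbf 1^T\boldsymbol\beta=\beta$.

5. *Duality.* For any $\mathbb F$ as in Definition 1 and any $\epsilon\ge0$,
$$
\operatorname{IMD}_{\mathbb F_\epsilon}(\mathcal T,\mathcal S)\le\inf_{\alpha\ge0}\big[\operatorname{IMD}_{\mathbb F}(\mathcal T,(1+\alpha)\mathcal S)+\alpha\epsilon\big].
$$
If $\mathbb F$ is convex, $\operatorname{IMD}_{\mathbb F}(\mathcal T,\mathcal S)<\infty$ and $\epsilon>0$, then equality holds and the infimum is attained.

## 3 Role of the source's mass in the risk bounds

In DM, the parameter $\beta$ arises as the multiplier of a localization constraint. We treat it from the start as extra mass placed on the labeled source.

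**Proposition 4 (Comparison with an arbitrary source measure).** Let $g$ be a scoring function, $h,h'\in\mathbb H$ and $f=l(h(\cdot),h'(\cdot))$. Every measure $\mathcal M$ on $\mathbb X\times\mathbb Y$ satisfies

$$
\mathcal Mf\le\mathfrak L_{\mathcal M}(h)+\mathfrak L_{\mathcal M}(h')\tag{2}
$$

and

$$
\mathfrak L_{\mathcal T}(g)\le\big[\mathfrak L_{\mathcal T}(g,h)+\mathfrak L_{\mathcal M}(h)\big]+\big[\mathcal Tf-\mathcal Mf\big]+\big[\mathfrak L_{\mathcal T}(h')+\mathfrak L_{\mathcal M}(h')\big].\tag{3}
$$

The three brackets become the uncertainty, the discrepancy and the joint risk. Points 1, 2 and 3 of Theorem 3 correspond to $\mathcal M=\mathcal S$, $(1+\beta)\mathcal S$ and $\mathcal S_{\boldsymbol\beta}$. The penalty $\boldsymbol\beta^T(\mathbf r_1+\mathbf r_2)$ bounds the risks of $h$ and $h'$ on the added mass. The relaxed bounds therefore do not depend on the localized one, and their radii can be removed altogether.

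**Corollary 5 (Bound without radii).** Under the assumptions of points 1–4, every measure $\mathcal M$ satisfies

$$
\mathfrak L_{\mathcal T}(g)\le\inf_{h\in\mathbb H}\big[\mathfrak L_{\mathcal T}(g,h)+\mathfrak L_{\mathcal M}(h)\big]+\operatorname{IMD}_{\mathbb F}(\mathcal T,\mathcal M)+\inf_{h\in\mathbb H}\big[\mathfrak L_{\mathcal T}(h)+\mathfrak L_{\mathcal M}(h)\big].\tag{4}
$$

For $\mathcal M=(1+\beta)\mathcal S$, the right side equals the infimum over both radii of the bound in point 2. The same holds for $\mathcal M=\mathcal S_{\boldsymbol\beta}$ and point 3.

Thus the relaxed bounds, taken over all radii, are equivalent to an unlocalized bound for a heavier source. When $g\in\mathbb H$ and $\mathcal M=(1+\beta)\mathcal S$, the choice $h=g$ in the first infimum gives $(1+\beta)\mathfrak L_{\mathcal S}(g)$, the source term of Wu et al. (2019).

## 4 Linking localization and relaxation through an explicit multiplier

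It remains to prove point 5. The following statement supplies the optimal $\alpha$.

**Proposition 6 (Explicit multiplier).** Let $G$ be a convex subset of a real vector space, with $0\in G$. Let $J,Q$ be linear forms and let $\epsilon>0$. Suppose that $v=\sup\{Jf:f\in G,\ Qf\le\epsilon\}$ is finite. Then

$$
\alpha^*=\inf_{f\in G,\ Qf<\epsilon}\frac{v-Jf}{\epsilon-Qf}
$$

belongs to $[0,v/\epsilon]$, and

$$
v=\alpha^*\epsilon+\sup_{f\in G}\,(Jf-\alpha^*Qf).\tag{5}
$$

The proof joins a point with $Qf<\epsilon$ to a point with $Qf>\epsilon$, and evaluates $J$ where the segment meets $Q=\epsilon$. Point 5 is the case $J=\mathcal T-\mathcal S$ and $Q=\mathcal S$. We also obtain the estimate $\alpha^*\le\operatorname{IMD}_{\mathbb F_\epsilon}(\mathcal T,\mathcal S)/\epsilon$.

## 5 Some consequences for Lipschitz classes

In this section $(\mathbb X,d)$ is a compact metric space, and $\mathcal S_{\mathbb X|k}$ denotes the feature marginal of $\mathcal S_k$.

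### 5.1 Vanishing discrepancy: the case of label shift

**Proposition 7 (Label shift).** Suppose that $\mathcal T_{\mathbb X}=\sum_kq_k\mathcal S_{\mathbb X|k}$, and let $\mathcal M=\sum_kw_k\mathcal S_k$ with $\mathbf w\ge0$. If $\mathbf w\ge\mathbf q$, then $\operatorname{IMD}_{\mathbb F}(\mathcal T,\mathcal M)=0$. The converse holds when both of the following conditions are met:

- There are Borel sets $B_1,\dots,B_K$ such that $\mathcal S_{\mathbb X|k}(B_j)>0$ exactly when $j=k$.
- The class $\mathbb F$ contains all indicators of Borel sets, or all 1-Lipschitz functions $\mathbb X\to[0,1]$.

For $\mathbf w=(1+\beta)\mathbf p$ with all $p_k>0$, the threshold is $\beta\ge\max_k(q_k/p_k-1)_+$. For $\mathbf w=\mathbf p+\boldsymbol\beta$, it is $\beta_k\ge(q_k-p_k)_+$ for all $k$. DM prove the converse for indicators and for continuous functions, and ask whether Lipschitz functions suffice. Proposition 7 shows that they do.

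### 5.2 Several constraints: per-class optimal transport

Proposition 6 can be applied to one constraint after another.

**Corollary 8 (Several multipliers).** Let $G$ and $J$ be as in Proposition 6. Let $Q_1,\dots,Q_n$ be linear forms and $\epsilon_1,\dots,\epsilon_n>0$. If $v=\sup\{Jf:f\in G,\ Q_if\le\epsilon_i\ \forall i\}$ is finite, then there are $\alpha_i\ge0$ such that

$$
v=\sum_i\alpha_i\epsilon_i+\sup_{f\in G}\Big(Jf-\sum_i\alpha_iQ_if\Big).
$$

The choice $Q_k=\mathcal S_k$ gives the per-class version of the equality in point 5. The corollary also yields the next formula, which is the other place where DM invoke the Lagrange duality theorem.

**Proposition 9 (Transport formula).** Let $\mathbb F$ be the class of nonnegative 1-Lipschitz functions, and let $\boldsymbol\beta\ge0$. Then

$$
\operatorname{IMD}_{\mathbb F}(\mathcal T,\mathcal S_{\boldsymbol\beta})=\inf\sum_k\int d(x,x')\,d\mathcal P_k(x,x').
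$$

The infimum is over measures $\mathcal P_1,\dots,\mathcal P_K$ on $\mathbb X^2$ such that the first marginal of $\sum_k\mathcal P_k$ is at least $\mathcal T_{\mathbb X}$, and the second marginal of each $\mathcal P_k$ is at most $(p_k+\beta_k)\mathcal S_{\mathbb X|k}$. Requiring equality in the first constraint does not change the value.

## 6 Related Work

**Triangle inequalities and weighted sources.** Passing through a second hypothesis and transferring the disagreement between domains is the argument of Ben-David et al. (2010); see Mansour et al. (2009) for general losses. Proposition 4 is that argument with an unnormalized source and one more link, from $g$ to $h$. That link, like Definition 1's uncertainty and discrepancy, comes from DM. Reweighting the source is also standard (Cortes et al., 2010; Tachet des Combes et al., 2020). Wu et al. (2019) introduced the mass $1+\beta$. They also stated the global transport formula and the $\beta$-admissibility of that distance, which anticipates the Lipschitz case of Proposition 7.

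**Localization.** Localized discrepancies of the kind used here are due to Zhang et al. (2020). Nguyen et al. (2023) build on the per-class localization of DM to justify conditional support alignment. Wang and Mao (2024) localize $f$-divergence discrepancies, and also obtain an inequality with an inflated source term. We are not aware of an earlier simplification of the proof of Theorem 3.

**Elementary duality.** The comparison of slopes in Proposition 6 is the device used in the one-dimensional extension step of the Hahn–Banach theorem. Treating constraints one at a time is familiar from inductive proofs of Farkas' lemma (Bartl, 2008). Discretization and the infimal convolution used for Proposition 9 are standard in optimal transport (Villani, 2009). Korman et al. (2015) give a different elementary approach to transport duality, based on quadratic penalization.

## 7 Conclusion and perspectives

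The localized, relaxed and per-class bounds of DM are instances of one inequality for a source of arbitrary mass. Duality is needed only to show that localization and relaxation agree exactly on convex classes, and an explicit multiplier settles that point. Since (4) holds for every measure $\mathcal M$, the extra mass may also be placed on subpopulations finer than classes. We have not studied how to choose such weights from finite samples.

## A Proofs of the statements

### A.1 The risk bounds

**Proposition 4 (Comparison with an arbitrary source measure).**

*Proof.* By (1), for every $(x,y)$,

$$
f(x)\le l(h(x),y)+l(h'(x),y),\qquad l(g(x),y)\le l(g(x),h(x))+f(x)+l(h'(x),y).
$$

Integrating the first inequality against $\mathcal M$ gives (2). Integrating the second against $\mathcal T$ and adding (2) gives (3). ∎

**Theorem 3, points 1–4.**

*Proof.* Take $h$ in the localized space of the first radius and $h'$ in that of the second. If either space is empty, the bound is infinite. Apply (3), noting that $f\in\mathbb F$.

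*Point 1.* Take $\mathcal M=\mathcal S$. By (2), $f\in\mathbb F_{r_1+r_2}$, so the middle bracket is at most $\operatorname{IMD}_{\mathbb F_{r_1+r_2}}(\mathcal T,\mathcal S)$. Take infima over $h$ and $h'$.

*Points 2 and 3.* Take $\mathcal M=\mathcal S+\mathcal N$, with $\mathcal N=\beta\mathcal S$ or $\mathcal N=\sum_k\beta_k\mathcal S_k$. The middle bracket is at most $\operatorname{IMD}_{\mathbb F}(\mathcal T,\mathcal M)$. We have $\mathfrak L_{\mathcal M}=\mathfrak L_{\mathcal S}+\mathfrak L_{\mathcal N}$, and $\mathfrak L_{\mathcal N}(h)+\mathfrak L_{\mathcal N}(h')$ is at most $\beta(r_1+r_2)$ or $\boldsymbol\beta^T(\mathbf r_1+\mathbf r_2)$ respectively. Take infima over $h$ and $h'$.

*Point 4.* The map $\boldsymbol\beta\mapsto\operatorname{IMD}_{\mathbb F}(\mathcal T,\mathcal S_{\boldsymbol\beta})$ is a supremum of affine functions that are nonincreasing in each coordinate. It is therefore lower semicontinuous and nonincreasing, so it attains its minimum over the compact constraint set at a point with $\mathbf 1^T\boldsymbol\beta=\beta$. Apply point 3 there. ∎

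### A.2 The duality

**Proposition 6 (Explicit multiplier).**

*Proof.* The ratios defining $\alpha^*$ are nonnegative, and $f=0$ gives the ratio $v/\epsilon$. We claim that

$$
Jf+\alpha^*(\epsilon-Qf)\le v\qquad\text{for all }f\in G.\tag{6}
$$

If $Qf<\epsilon$, this follows from the definition of $\alpha^*$. If $Qf=\epsilon$, it follows from the definition of $v$.

Suppose that $b=Qf-\epsilon>0$, and take any $f'\in G$ with $a=\epsilon-Qf'>0$. The point $(af+bf')/(a+b)$ lies in $G$, and $Q$ equals $\epsilon$ there. Hence $aJf+bJf'\le(a+b)v$, that is,

$$
\frac{Jf-v}{b}\le\frac{v-Jf'}{a}.
$$

The infimum over $f'$ gives $Jf-v\le\alpha^*b$, which is (6).

Thus the right side of (5) is at most $v$. Restricting its supremum to $Qf\le\epsilon$ shows that it is at least $v$. ∎

**Theorem 3, point 5.**

*Proof.* For $f\in\mathbb F_\epsilon$ and $\alpha\ge0$, we have $\mathcal Tf-\mathcal Sf\le\mathcal Tf-(1+\alpha)\mathcal Sf+\alpha\epsilon$. This gives the inequality.

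Under the additional assumptions, apply Proposition 6 with $G=\mathbb F$, $J=\mathcal T-\mathcal S$ and $Q=\mathcal S$. Here $v=\operatorname{IMD}_{\mathbb F_\epsilon}(\mathcal T,\mathcal S)\le\operatorname{IMD}_{\mathbb F}(\mathcal T,\mathcal S)<\infty$, and (5) is the required equality at $\alpha=\alpha^*$. ∎

This completes the proof of Theorem 3.

### A.3 The additional statements

**Corollary 5 (Bound without radii).**

*Proof.* Bounding the middle bracket of (3) by the discrepancy and taking infima gives (4).

For a fixed $h$, the smallest $\mathbf r$ with $h\in\mathbb H^{\mathbf r}$ is $\mathbf r(h)=(\mathfrak L_{\mathcal S_k}(h))_k$. It satisfies $\mathfrak L_{\mathcal S}(h)+\boldsymbol\beta^T\mathbf r(h)=\mathfrak L_{\mathcal S_{\boldsymbol\beta}}(h)$. Exchanging two infima therefore gives

$$
\inf_{\mathbf r\ge0}\big[\mathfrak C_{\mathbb H^{\mathbf r}}(g)+\boldsymbol\beta^T\mathbf r\big]=\inf_{h\in\mathbb H}\big[\mathfrak L_{\mathcal T}(g,h)+\mathfrak L_{\mathcal S_{\boldsymbol\beta}}(h)\big].
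$$

The same identity holds for $\lambda$, with $\mathfrak L_{\mathcal T}(h)$ in place of $\mathfrak L_{\mathcal T}(g,h)$. For point 2, use $r(h)=\mathfrak L_{\mathcal S}(h)$. ∎

**Proposition 7 (Label shift).**

*Proof.* If $\mathbf w\ge\mathbf q$, then $\mathcal Tf\le\mathcal Mf$ for every $f\ge0$, so the discrepancy vanishes.

Conversely, suppose that it vanishes. It suffices to show that $\mathcal T_{\mathbb X}\le\mathcal M_{\mathbb X}$, since evaluating on $B_k$ then gives $q_k\le w_k$. This is immediate when $\mathbb F$ contains the indicators.

In the Lipschitz case, let $C$ be closed and nonempty. The function $f_n=(1/n-d(\cdot,C))_+$ lies in $\mathbb F$, so $\mathcal T(nf_n)\le\mathcal M(nf_n)$. The functions $nf_n$ decrease to the indicator of $C$, which gives $\mathcal T_{\mathbb X}(C)\le\mathcal M_{\mathbb X}(C)$. For a finite measure on a metric space, the measure of a Borel set is the supremum of the measures of its closed subsets (Billingsley, 1999, Theorem 1.1). The inequality therefore extends to all Borel sets. ∎

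**Corollary 8 (Several multipliers).**

*Proof.* The set $G'=\{f\in G:Q_if\le\epsilon_i\ \forall i<n\}$ is convex and contains $0$. Proposition 6 gives $\alpha_n\ge0$ with $v=\alpha_n\epsilon_n+\sup_{G'}(J-\alpha_nQ_n)$. This last supremum is finite and involves $n-1$ constraints, so the result follows by induction. ∎

**Proposition 9 (Transport formula).**

*Proof.* Put $\mu_k=(p_k+\beta_k)\mathcal S_{\mathbb X|k}$, $\mu=\sum_k\mu_k$ and $I=\operatorname{IMD}_{\mathbb F}(\mathcal T,\mathcal S_{\boldsymbol\beta})$. For a feasible family $(\mathcal P_k)$ and $f\in\mathbb F$,

$$
\mathcal Tf-\mu f\le\sum_k\int\big(f(x)-f(x')\big)\,d\mathcal P_k\le\sum_k\int d(x,x')\,d\mathcal P_k .
$$

Hence $I$ is at most the transport value. In particular $I<\infty$, because $\mathcal P_k=\mathcal T_{\mathbb X}\otimes p_k\mathcal S_{\mathbb X|k}$ is feasible.

For the reverse inequality, fix $\delta>0$. Partition $\mathbb X$ into nonempty Borel sets $A_1,\dots,A_n$ of diameter at most $\delta$, and put

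$$
t_i=\mathcal T_{\mathbb X}(A_i),\qquad m_j=\mu(A_j),\qquad c_{ij}=\delta+\inf_{A_i\times A_j}d>0 .
$$

Let $v$ be the supremum of $\sum_it_i\varphi_i-\sum_jm_j\psi_j$ over $(\varphi,\psi)\in G=\mathbb R^n\times\mathbb R_+^n$, subject to $\varphi_i-\psi_j\le c_{ij}$ for all $i,j$. For such a pair, the function $f=\min_j\big(\psi_j+d(\cdot,A_j)\big)$ lies in $\mathbb F$ and satisfies $\varphi_i-\delta\le f\le\psi_i$ on $A_i$. Hence $v\le I+\delta$.

Corollary 8 now gives numbers $P_{ij}\ge0$ such that

$$
v=\sum_{i,j}P_{ij}c_{ij}+\sup_{(\varphi,\psi)\in G}\Big[\sum_i\Big(t_i-\sum_jP_{ij}\Big)\varphi_i+\sum_j\Big(\sum_iP_{ij}-m_j\Big)\psi_j\Big].
$$

Finiteness of the supremum forces $\sum_jP_{ij}=t_i$ and $\sum_iP_{ij}\le m_j$, and the supremum is then $0$. In particular, $P_{ij}>0$ implies $t_im_j>0$. Define

$$
\mathcal P_k=\sum_{i,j:\,P_{ij}>0}\frac{P_{ij}}{t_im_j}\;\mathcal T_{\mathbb X}|_{A_i}\otimes\mu_k|_{A_j}.
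$$

The first marginal of $\sum_k\mathcal P_k$ is exactly $\mathcal T_{\mathbb X}$, and the second marginal of $\mathcal P_k$ is at most $\mu_k$. The measure $\sum_k\mathcal P_k$ gives mass $P_{ij}$ to $A_i\times A_j$, where $d\le c_{ij}+\delta$. Its cost is therefore at most $v+\delta\le I+2\delta$. Letting $\delta\to0$ proves the formula for both versions of the first constraint. ∎
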